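# Continuous Yosida approximations of monotone operators in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every monotone operator $M$ from a separable real Banach space $B$ into its dual has a single-valued, norm-to-norm continuous and monotone Yosida approximation, up to an arbitrarily small uniform error. That is, for all $\lambda,\varepsilon>0$ there is a continuous monotone mapping $Y:B\to B^*$ such that
$$\langle Yx-y^*,x-y\rangle\ge \tfrac{\lambda}{2}\big(\|Yx\|^2-\|y^*\|^2\big)-\varepsilon$$
for all $x,y\in B$ and $y^*\in M(y)$. No reflexivity, smoothness, maximality or condition of type (D) is assumed. For subdifferentials of proper lower semicontinuous convex functions, separability is not needed either. We also prove that every Banach space carries a continuous, coercive and locally uniformly monotone mapping $H$. For this $H$, the proximal mapping $(H+\lambda M)^{-1}$ of every monotone operator is single-valued and continuous on its domain.

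*Keywords:* Monotone operator; Yosida approximation; Proximal mapping; Continuous selection; Nonreflexive Banach space

## 1. Introduction

Variational inequalities, convex programs and many equilibrium problems can be written as inclusions governed by a set-valued monotone operator $M$. Most methods for such an inclusion begin by replacing $M$ with a single-valued continuous mapping. For a maximal monotone operator in a Hilbert space this is done by the resolvent and by the Yosida approximation, which is again monotone.

A basic question is how far this replacement can be carried beyond Hilbert spaces. Brezis, Crandall and Pazy [1] constructed the Yosida approximation in reflexive spaces, where it is continuous after a suitable renorming [2]. Ding and Xia [3], Fang and Huang [4], and Xia and Huang [5] replaced the identity or the duality mapping by a more general mapping $H$. In [5], a monotone operator $M:B\to2^{B^*}$ is called general $H$-monotone if $H+\lambda M$ is onto for all $\lambda>0$. Its proximal mapping $(H+\lambda M)^{-1}$ is shown there to be Lipschitz continuous, in reflexive spaces and under strong monotonicity assumptions. That paper does not require $H$ to be a gradient, and this freedom is our starting point.

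Outside reflexive spaces, the available methods meet three obstacles.

- Resolvents need not exist. Gossez [6] introduced an enlarged duality mapping, and Marques Alves and Svaiter [7] showed that the resulting surjectivity theorem characterizes the maximal monotone operators of type (NI), or equivalently of type (D); see [8]. The approximations obtained in this way are set-valued and only approximately monotone.
- The selection theorems of Michael [9] and Cellina [10] give continuous mappings, but their partitions of unity do not preserve monotonicity.
- Continuous convex functions can be approximated by convex $C^1$ functions when the dual norm is locally uniformly rotund [11]. Such approximations are confined to Asplund spaces, which excludes $\ell^1$, $L^1[0,1]$ and $C[0,1]$.

In this paper we show that continuous monotone Yosida approximations nevertheless exist, if an arbitrarily small error is allowed and gradients are given up. The main result, Theorem 3.4, covers every monotone operator on every separable Banach space. Theorem 3.1 covers subdifferentials on arbitrary Banach spaces. Theorem 3.2 provides a continuous, coercive and locally uniformly monotone mapping $H$ on every Banach space, including spaces with no equivalent strictly convex norm [12,13]. To our knowledge these results are new. They give continuity rather than Lipschitz continuity, and Remark 3.1 shows that this restriction is necessary for Yosida approximations.

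Some ingredients have classical ancestors. Replacing part of a graph by a cone with a prescribed vertex is the idea of Brehm's extension theorem [14]. The triangular quadratic form in Lemma 3.1 is the one behind Gossez's skew operator [15]. Choosing the first suitable index comes from Stone's proof of paracompactness [16], and distances to a chain of subspaces were used by Kadec [17].

## 2. Preliminaries

Throughout, $B$ is a real Banach space with dual $B^*$, and $\langle x^*,x\rangle$ is the duality pairing. The normalized duality mapping is denoted by $J$. Continuity always refers to the norm topologies. The graph of $M:B\to2^{B^*}$ is written $\operatorname{gra}M$ and is assumed to be nonempty.

Given $A:B\to B^*$ and $g:B\to B$, the variational inclusion of [5] asks for $u\in B$ with
$$0\in A(u)+M(g(u)).\tag{2.1}$$
Two special cases are the following.

(1) If $g=I$ and $M$ is the normal cone to a closed convex set, then (2.1) is a variational inequality.

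(2) If $g=I$, $A=0$ and $M=\partial\varphi$, then (2.1) is the minimization of the convex function $\varphi$.

**Definition 2.1.** An operator $M:B\to2^{B^*}$, or its graph, is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ for all $(x,x^*),(y,y^*)\in\operatorname{gra}M$. Its *$\delta$-enlargement* [18] is
$$M^\delta(x)=\{x^*:\langle x^*-y^*,x-y\rangle\ge-\delta\ \text{ for all }(y,y^*)\in\operatorname{gra}M\}.$$

**Definition 2.2.** A monotone mapping $H:B\to B^*$ is *locally uniformly monotone* if
$$\langle Hx_n-Hx,x_n-x\rangle\to0\quad\text{implies}\quad x_n\to x.$$
Such a mapping is strictly monotone.

For $v=(x,x^*)\in B\times B^*$ put $q(v)=\langle x^*,x\rangle$. Since $q$ is a quadratic form, for $p,v,v',r\in B\times B^*$ and $w,w'\in\mathbb R$ we have
$$q\big((1-w)p+wv-r\big)=(1-w)q(p-r)+w\,q(v-r)-w(1-w)q(v-p),\tag{2.2}$$
$$q(wv-w'v')=ww'\,q(v-v')+(w-w')\big(w\,q(v)-w'q(v')\big).\tag{2.3}$$

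The next result follows from the Debrunner–Flor theorem [19] and Zorn's lemma.

**Proposition 2.1.** *Let $E$ be a Banach space, $C\subset E^*$ a nonempty weak$^*$ compact convex set, and $G\subset E\times C$ a monotone set. Then there is a mapping $T:E\to C$ such that $G\cup\operatorname{gra}T$ is monotone.*

## 3. Main results

We begin with a description of the Yosida approximation that does not mention a resolvent. For $\lambda>0$ write $\psi(x^*)=\frac\lambda2\|x^*\|^2$.

**Definition 3.1.** Let $M$ be monotone, $\lambda>0$ and $\varepsilon\ge0$. A *$(\lambda,\varepsilon)$-Yosida approximation* of $M$ is a continuous monotone mapping $Y:B\to B^*$ such that
$$\langle Yx-y^*,x-y\rangle\ge\psi(Yx)-\psi(y^*)-\varepsilon,\qquad\forall x\in B,\ (y,y^*)\in\operatorname{gra}M.\tag{3.1}$$

**Remark 3.1.** (1) Let $B$ be reflexive, let $B$ and $B^*$ be smooth, and let $M$ be maximal monotone. The classical approximation $x^*=M_\lambda x$ is defined by $x^*\in M(x-\lambda J^{-1}x^*)$. It satisfies (3.1) with $\varepsilon=0$, because
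$$\langle x^*-y^*,x-y\rangle\ge\lambda\langle x^*-y^*,J^{-1}x^*\rangle\ge\psi(x^*)-\psi(y^*).$$
Conversely, in a Hilbert space, testing (3.1) at $(x-\lambda M_\lambda x,M_\lambda x)$ gives $\|Yx-M_\lambda x\|^2\le2\varepsilon/\lambda$ for all $x$.

(2) Let $\operatorname{gra}M=\{0\}\times B^*$. Then (3.1) says that
$$\langle Yx,x\rangle\ge\tfrac\lambda2\|Yx\|^2+\tfrac1{2\lambda}\|x\|^2-\varepsilon.$$
If $\varepsilon=0$, then $\lambda Y$ is a continuous selection of $J$, so the norm is Fréchet smooth [20]. If $Y$ is cyclically monotone, then it is the derivative of a coercive convex $C^1$ function, so $B$ is an Asplund space [2,20]. Thus in general we must allow $\varepsilon>0$, and $Y$ cannot be a gradient even when $M$ is a subdifferential.

(3) In the same example take $B=\ell^1$, and choose $\rho>0$ with $\delta=\rho^2/(2\lambda)-\varepsilon>0$. Average the inequality $\langle Yx,x\rangle\ge\delta$ over the points $\frac\rho n(\pm1,\dots,\pm1,0,0,\dots)$ with $n$ nonzero entries. We find two such points at distance $2\rho/n$ whose images are at distance at least $2\delta/\rho$. Hence $Y$ cannot be uniformly continuous on bounded sets.

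We first treat subdifferentials, by means of ordered families of affine functions.

**Definition 3.2.** Let $I$ be a linearly ordered set. Let $\ell_i=f_i-c_i$, with $f_i\in B^*$ and $c_i\in\mathbb R$, be a family indexed by $I$ whose supremum $\Phi$ is finite on $B$. Put
$$\Delta_i(x)=\Big\{t\in\mathbb R:\ \sup_{j<i}\ell_j(x)\le t<\ell_i(x)\Big\}.$$
The index $i$ is a *record* for $x$ if $\Delta_i(x)\neq\emptyset$. The family is *admissible* if, for every $x$ and almost every $t<\Phi(x)$, the set $\{i:\ell_i(x)>t\}$ has a least element.

The intervals $\Delta_i(x)$ are pairwise disjoint, so only countably many are nonempty. Admissibility means that they cover almost all of $(-\infty,\Phi(x))$. Every well-ordered family is admissible. The function $\Phi$ is convex, finite and lower semicontinuous, hence continuous.

**Lemma 3.1.** *Consider an admissible family and $\varepsilon>0$, in one of the following cases:*

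(a) $b=\Phi-\varepsilon$;

(b) *$\varepsilon<1$, all $c_i=0$, $\Phi=\|\cdot\|$ and $b=(1-\varepsilon)\Phi$.*

*Let $\varepsilon\,\omega_i(x)$ be the length of $\Delta_i(x)\cap(b(x),\infty)$, and put $Px=\sum_i\omega_i(x)f_i$. Then $P:B\to B^*$ is continuous and, with $d_i=\omega_i(x)-\omega_i(y)$,*
$$\langle Px-Py,x-y\rangle\ge\frac\varepsilon2\Big[\Big(\sum_id_i\Big)^2+\sum_id_i^2\Big].\tag{3.2}$$

**Proof.** The sum $\sum_i\omega_i(x)$ equals $1$ in case (a) and $\|x\|$ in case (b). In case (a), $\omega_i(x)>0$ implies $\ell_i(x)>\Phi(x)-\varepsilon$, so $f_i$ is an $\varepsilon$-subgradient of $\Phi$ at $x$. These functionals are bounded locally uniformly in $x$. In case (b), $\|f_i\|\le1$ for all $i$. Thus $P$ is well defined and locally bounded.

By admissibility,
$$b(x)+\varepsilon\sum_{j\le i}\omega_j(x)=\max\Big\{b(x),\ \sup_{j\le i}\ell_j(x)\Big\}\ge\ell_i(x),$$
with equality if $\omega_i(x)>0$. If $d_i>0$ there is equality at $x$, and if $d_i<0$ there is equality at $y$. Therefore
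$$\begin{aligned}\langle Px-Py,x-y\rangle&=\sum_id_i\big(\ell_i(x)-\ell_i(y)\big)\\&\ge\big(b(x)-b(y)\big)\sum_id_i+\varepsilon\sum_i\sum_{j\le i}d_id_j.\end{aligned}$$
The first term is $0$ in case (a) and $(1-\varepsilon)(\|x\|-\|y\|)^2$ in case (b). The second term is the right side of (3.2).

Now let $y\to x$. By (3.2) and local boundedness, each $d_i$ tends to $0$, and so does $\sum_i d_i$. Since $0\le d_i^+\le\omega_i(x)$, we get
$$\sum_i|d_i|=2\sum_id_i^+-\sum_id_i\to0.$$
The functionals involved are bounded, so $Py\to Px$. □

**Theorem 3.1.** *Let $B$ be any Banach space and $\varphi$ a proper lower semicontinuous convex function on $B$. Then $\partial\varphi$ has a $(\lambda,\varepsilon)$-Yosida approximation for all $\lambda,\varepsilon>0$.*

**Proof.** Well-order the domain of the conjugate function $\varphi^*$. For $f$ in this domain put
$$\ell_f(x)=\langle f,x\rangle-\varphi^*(f)-\psi(f).$$
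The supremum is finite, since $\varphi^*$ has a continuous affine minorant. Lemma 3.1(a) gives a continuous monotone mapping $P$.

Let $\omega_f(x)>0$ and $y^*\in\partial\varphi(y)$. Then $\ell_f(x)>\ell_{y^*}(x)-\varepsilon$ and $\varphi^*(f)-\varphi^*(y^*)\ge\langle f-y^*,y\rangle$. Hence
$$\langle f-y^*,x-y\rangle\ge\psi(f)-\psi(y^*)-\varepsilon.$$
The functionals $f$ satisfying this inequality form a closed convex set, which therefore contains $Px$. □

A suitable order, which in general is not a well-order, makes the mapping $P$ locally uniformly monotone. For $z\in B$ let $D_z(y)=\inf_{t\ge0}\|y-tz\|$. In an ordered family, call an index $i$ *$\eta$-small* if there is $z\in B$ such that $D_z(y)<\eta\|y\|$ for every $y$ for which $i$ is a record. Adding further indices to a family can only remove records, so it preserves smallness.

**Lemma 3.2.** *Every Banach space has an admissible family of linear functionals $f_i$, with supremum $\|\cdot\|$, with the following property. For every $x\ne0$, every rational $\eta\in(0,1)$ and every $\tau<\|x\|$, some $\eta$-small index $i$ is a record for $x$ and satisfies $\langle f_i,x\rangle>\tau$.*

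**Proof.** Let $\{e_\alpha:\alpha<\kappa\}$ be a well-ordered dense subset of $B$, and let $X_\gamma$ be the closed span of $\{e_\alpha:\alpha<\gamma\}$. Call a continuous sublinear function $\nu$ a *gauge* if $\nu\ge c\|\cdot\|$ for some $c>0$. We prove the following statement by induction on $\gamma\le\kappa$.

$(\mathrm P_\gamma)$ For every finite-dimensional subspace $F$ and every gauge $\nu$, there is an admissible family of linear functionals with supremum $\nu$ and with this property: if $\eta\in(0,1)$ is rational, $\operatorname{dist}(x,X_\gamma+F)<\eta\|x\|$ and $\tau<\nu(x)$, then $x$ has an $\eta$-small record $i$ with $\langle f_i,x\rangle>\tau$.

The lemma is $(\mathrm P_\kappa)$ with $F=\{0\}$ and $\nu=\|\cdot\|$.

Assume $(\mathrm P_\alpha)$ for all $\alpha<\gamma$, and fix $F$, $\nu$ and $c$. For $n\ge1$ and a sublinear function $s$ with $0\le s\le\|\cdot\|$, put
$$\nu_n=(1-2^{-n})\nu,\qquad\nu_n[s]=\nu_n+2^{-n-1}c\,s.$$
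Then $\nu_n[s]$ is a gauge and $\nu_n\le\nu_n[s]\le\nu_{n+1}$. The *full block* of a gauge is the set of all linear functionals below it, in some well-order. Its supremum is that gauge, by the Hahn–Banach theorem.

Our family consists of stages $n=1,2,\dots$, placed in this order.

*Even stages.* Assign to each even $n$ a pair $(z,\eta)$, where $z$ belongs to a fixed countable dense subset of $F$ and $\eta\in(0,1)$ is rational. Use every such pair infinitely often. Stage $n$ is the full block of $\nu_n[D_z]$, followed by the full block of $\nu_n[\max\{D_z,\eta\|\cdot\|\}]$. If an index of the second block is a record for $y$, then the two gauges differ at $y$, so $D_z(y)<\eta\|y\|$. All indices of the second block are therefore $\eta$-small.

*Odd stages.* Put $s_\alpha=\operatorname{dist}(\cdot,X_\alpha+F)$ for $\alpha\le\gamma$. For $\alpha<\gamma$, let $\mathcal F_\alpha$ be the family given by $(\mathrm P_\alpha)$ for the subspace $F+\mathbb Re_\alpha$ and the gauge $\nu_n[s_\alpha]$. Stage $n$ is the full block of $\nu_n[s_\gamma]$, followed by the families $\mathcal F_\alpha$ in *decreasing* order of $\alpha$.

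We check that an odd stage is admissible. Fix $x$ and put $\sigma_\alpha=\nu_n[s_\alpha](x)$. The function $\alpha\mapsto\sigma_\alpha$ is nonincreasing on a well-ordered set, so it takes only countably many values. It is also continuous at limit ordinals. For $t<\sigma_\gamma$, the first block supplies the required least index.

Suppose that $\sigma_\gamma<t<\sigma_0$ and that $t$ is not one of the values $\sigma_\alpha$. The least $\beta$ with $\sigma_\beta<t$ is then a successor $\alpha+1$, and $\sigma_\alpha>t$. No index of the stage preceding $\mathcal F_\alpha$ has value greater than $t$ at $x$. The family $\mathcal F_\alpha$ has a least such index, unless $t$ lies in a null set depending on $\alpha$. Only countably many $\alpha$ occur, so the stage is admissible.

The supremum of stage $n$ lies between $\nu_n$ and $\nu_{n+1}$. Hence the whole family is admissible and has supremum $\nu$.

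Finally, let $x,\eta,\tau$ be as in $(\mathrm P_\gamma)$, and let $\beta$ be least with $s_\beta(x)<\eta\|x\|$.

If $\beta=0$, choose an even $n$ with $\nu_n(x)>\tau$ whose pair is $(z,\eta)$, where $\|x-z\|<\eta\|x\|$. The first index of its second block whose value at $x$ exceeds $\nu_n[D_z](x)$ is the required record.

If $\beta>0$, then $\beta=\alpha+1$ by continuity, and $s_{\alpha+1}(x)<s_\alpha(x)$. Choose an odd $n$ with $\nu_n(x)>\tau$. All indices preceding the family $\mathcal F_\alpha$ of stage $n$ have values at $x$ at most
$$\tau'=\nu_n[s_{\alpha+1}](x)<\nu_n[s_\alpha](x).$$
Moreover, $\operatorname{dist}(x,X_\alpha+F+\mathbb Re_\alpha)=s_{\alpha+1}(x)<\eta\|x\|$. By $(\mathrm P_\alpha)$, the family $\mathcal F_\alpha$ has an $\eta$-small record for $x$ with value greater than $\tau'>\tau$. It is also a record in the whole family. □

**Theorem 3.2.** *Let $B$ be any Banach space and $0<\varepsilon<1$. There is a continuous, locally uniformly monotone mapping $H:B\to B^*$ such that*
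$$\|Hx\|\le\|x\|,\qquad\langle Hx,x\rangle\ge(1-\varepsilon)\|x\|^2,\qquad\forall x\in B.$$
*For every monotone $M$ and every $\lambda>0$, the proximal mapping $(H+\lambda M)^{-1}$ is single-valued and continuous on $(H+\lambda M)(B)$.*

**Proof.** Let $H$ be the mapping of Lemma 3.1(b) for the family of Lemma 3.2. The two estimates hold because $\sum_i\omega_i(x)=\|x\|$, $\|f_i\|\le1$, and $\langle f_i,x\rangle>(1-\varepsilon)\|x\|$ whenever $\omega_i(x)>0$.

Suppose that $\langle Hx_n-Hx,x_n-x\rangle\to0$. By (3.2), $\|x_n\|\to\|x\|$ and $\omega_i(x_n)\to\omega_i(x)$ for all $i$. We may assume $x\ne0$. Given a rational $\eta\in(0,1)$, Lemma 3.2 with $\tau=(1-\varepsilon)\|x\|$ gives an $\eta$-small index $i$ with $\omega_i(x)>0$. For large $n$ this index is a record for both $x$ and $x_n$.

The inequality $D_z(y)<\eta\|y\|$ implies $\big\|y/\|y\|-z/\|z\|\big\|\le2\eta$. Hence $\big\|x_n/\|x_n\|-x/\|x\|\big\|\le4\eta$ for large $n$, and so $x_n\to x$.

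Now let $x_n^*\in(H+\lambda M)(x_n)$, $x^*\in(H+\lambda M)(x)$ and $x_n^*\to x^*$. By (3.2) and the monotonicity of $M$,
$$\tfrac\varepsilon2(\|x_n\|-\|x\|)^2\le\langle Hx_n-Hx,x_n-x\rangle\le\|x_n^*-x^*\|\,(\|x_n\|+\|x\|).$$
Thus $\{x_n\}$ is bounded, the middle term tends to $0$, and $x_n\to x$. Constant sequences give single-valuedness. □

**Remark 3.2.** Theorem 3.2 supplies, in every Banach space, a mapping $H$ that is bounded, coercive, continuous and strictly monotone, as in [5, Remark 3.1(2) and Theorem 3.1]. If $H$ were the gradient of $h$, a sublevel set of $h(x)+h(-x)$ would be the unit ball of an equivalent strictly convex norm. This is impossible in $\ell^\infty/c_0$ [13]. We do not claim that $H+\lambda M$ is onto. Indeed, no continuous mapping takes $\ell^1$ onto $\ell^\infty$.

The next result shows that (3.1) carries the usual limit properties of the Yosida approximation, and relates it to problem (2.1).

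**Theorem 3.3.** *Let $M$ be maximal monotone, and let $Y_n$ be a $(\lambda_n,\varepsilon_n)$-Yosida approximation of $M$, where $\lambda_n\to0$ and $\varepsilon_n/\lambda_n\to0$.*

(i) *If $x_n\to x$ and $\{Y_nx_n\}$ is bounded, then every weak$^*$ cluster point of $\{Y_nx_n\}$ lies in $M(x)$.*

(ii) *For every $x\in B$, $\|Y_nx\|\to\inf\{\|x^*\|:x^*\in M(x)\}$, where $\inf\emptyset=\infty$.*

(iii) *If $A$ and $g$ are continuous, $u_n\to u$ and $A(u_n)+Y_n(g(u_n))\to0$, then $u$ solves (2.1).*

**Proof.** Let $x^*$ be a cluster point as in (i). Passing to the limit in (3.1) gives $\langle x^*-y^*,x-y\rangle\ge0$ on $\operatorname{gra}M$. By maximality, $x^*\in M(x)$.

If $y^*\in M(x)$, then (3.1) with $y=x$ gives $\|Y_nx\|^2\le\|y^*\|^2+2\varepsilon_n/\lambda_n$. This is the upper estimate in (ii). The lower estimate follows from (i), applied to bounded subsequences, and the weak$^*$ lower semicontinuity of the norm.

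Finally, (iii) is (i) with $x_n=g(u_n)$. □

We now turn to an arbitrary monotone operator $M$, for which no convex potential is available. Fix $\lambda,\varepsilon>0$ and $r_0=(y_0,y_0^*)\in\operatorname{gra}M$. For $e\ge0$, let $S_e$ be the set of all $v=(x,x^*)$ such that
$$q(v-r)\ge\psi(x^*)-\psi(y^*)-e,\qquad\forall r=(y,y^*)\in\operatorname{gra}M.$$
Taking $r=r_0$ shows that on $S_e$ the component $x^*$ is bounded whenever $x$ is bounded. The sections $\{x^*:(x,x^*)\in S_e\}$ are convex, and $S_e$ is closed in the norm $\times$ weak$^*$ topology. We seek a continuous monotone mapping on $B$ whose graph lies in $S_\varepsilon$.

**Lemma 3.3.** (i) *There is a monotone operator $T:B\to2^{B^*}$ with nonempty convex values whose graph is a norm $\times$ weak$^*$ closed subset of $S_0$.*

(ii) *If $(x,x^*)\in S_\varepsilon$, then there is $z^*$ with $(x,z^*)\in S_0$ and $\|z^*\|\le\|x^*\|+\sqrt{2\varepsilon/\lambda}$.*

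**Proof.** (i) Let $G\subset\operatorname{gra}M$ be a finite set containing $r_0$. The pairs
$$\big((y,1),(y^*,\psi(y^*))\big),\qquad(y,y^*)\in G,$$
form a monotone set for the space $B\times\mathbb R$. Apply Proposition 2.1, with $C$ the convex hull of their second components. Write the value of the resulting mapping at $(x,0)$ as $(T_Gx,s)$.

The mapping $T_G$ is monotone. Since $C$ lies in the epigraph of $\psi$,
$$\langle T_Gx-y^*,x-y\rangle\ge s-\psi(y^*)\ge\psi(T_Gx)-\psi(y^*),\qquad\forall(y,y^*)\in G.$$
In particular, $T_Gx$ is bounded independently of $G$. By Tychonoff's theorem, a subnet of $\{T_G\}$ converges pointwise in the weak$^*$ topology. The limit is a monotone mapping on $B$ with graph in $S_0$.

Enlarge this graph to a set $\operatorname{gra}T$ that is maximal among the monotone subsets of $S_0$. Then
$$\operatorname{gra}T=\{v\in S_0:q(v-v')\ge0\ \text{ for all }v'\in\operatorname{gra}T\},$$
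which gives convex values and a closed graph.

(ii) Put $\delta=\sqrt{2\varepsilon/\lambda}$, choose $f\in T(x)$, and let $D=\|f\|-\|x^*\|$. If $D\le\delta$, take $z^*=f$. Otherwise put $t=\delta/D$ and $z^*=(1-t)x^*+tf$. Then $\|z^*\|\le\|x^*\|+\delta$ and
$$(1-t)\psi(x^*)+t\psi(f)-\psi(z^*)\ge\tfrac\lambda2t(1-t)D^2\ge(1-t)\varepsilon.$$
Combining the inequalities for $(x,x^*)\in S_\varepsilon$ and $(x,f)\in S_0$ with weights $1-t$ and $t$ gives $(x,z^*)\in S_0$. □

From now on $B$ is separable. For a positive integer $K$ put
$$Z_K=\{z\in B:(z,z^*)\in S_0\text{ for some }z^*\text{ with }\|z^*\|\le K\}.$$
The following construction repeatedly contracts parts of the graph of $T$ towards chosen points of $S_0$. Each contraction preserves monotonicity and reduces the weight of the possibly discontinuous operator $T$ on the contracted part.

**Algorithm 3.1.** *Step 1.* Let $\{e_k\}$ be dense in $B$. Define finite blocks of points of $S_0$ recursively. Let $F_k$ be the span of $e_1,\dots,e_k$ and of the first components of all points in the earlier blocks. Let $N_k$ be a finite $1/k$-net in $\{x\in F_k:\|x\|\le k\}$. Block $k$ contains:

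- one point of $\{0\}\times T(0)$;
- for every $c\in N_k$ and every $K\le k$ with $\operatorname{dist}(c,Z_K)<1$, one point $(z,z^*)\in S_0$ such that
$$\|z^*\|\le K,\qquad\|z-c\|\le\operatorname{dist}(c,Z_K)+1/k.$$

List the blocks consecutively as $p_j=(z_j,z_j^*)$, $j\ge1$. Let $I_k$ be the set of indices of block $k$. Then $\|z_j\|\le k+2$ for $j\in I_k$.

*Step 2.* For $x\in B$ and $n\ge1$, choose an *$n$-chain at $x$*. This consists of numbers $w_1,\dots,w_n\in[\frac12,1]$ and points $v_j=(x_j,x_j^*)$, $0\le j\le n$, such that $x_0=x$, $v_n\in\operatorname{gra}T$ and, for $1\le j\le n$,
$$v_{j-1}=(1-w_j)p_j+w_jv_j,\tag{3.3}$$
$$w_j>\tfrac12\ \Rightarrow\ q(v_j-p_j)\ge\varepsilon,\qquad w_j<1\ \Rightarrow\ q(v_j-p_j)\le\varepsilon.\tag{3.4}$$
Put $T_nx=x_0^*$.

For a chain, write $W_0=1$, $W_j=w_1\cdots w_j$ and $m_j=W_{j-1}-W_j$. By (3.3),
$$v_0=\sum_{i\le j}m_ip_i+W_jv_j,\qquad0\le j\le n.\tag{3.5}$$

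**Lemma 3.4.** (i) *An $n$-chain at $x$ exists for all $n$ and $x$.*

(ii) *All points $v_j$ of a chain lie in $S_\varepsilon$. For every $R>0$ there is $C_R$, independent of $n$, such that every $n$-chain at a point of norm at most $R$ satisfies*
$$W_j\|x_j^*\|^2\le C_R^2,\qquad0\le j\le n.\tag{3.6}$$

(iii) *Any two $n$-chains, the second marked with primes, satisfy*
$$q(v_0-v_0')\ge\varepsilon\sum_{j=1}^nW_{j-1}W_{j-1}'(w_j-w_j')^2.\tag{3.7}$$

**Proof.** (i) Let $Q=[\frac12,1]^n$. For $w\in Q$, the equation $x_0=x$ and (3.3) determine $x_1,\dots,x_n$ as continuous functions of $w$. A choice of $x_n^*\in T(x_n)$ then determines all the $x_j^*$. Let $\Xi(w)\subset\mathbb R^n$ be the set of the resulting vectors
$$\big(q(v_j-p_j)-\varepsilon\big)_{j=1}^n.$$
For fixed $w$ this vector is an affine, weak$^*$ continuous function of $x_n^*$. By Lemma 3.3(i) and weak$^*$ compactness, $\Xi$ has nonempty convex values and a closed graph. Its range lies in a closed ball $V\subset\mathbb R^n$.

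Apply Kakutani's fixed point theorem on $Q\times V$ to
$$(w,\xi)\mapsto\Big(\operatorname*{argmax}_{w'\in Q}\ \xi\cdot w'\Big)\times\Xi(w).$$
At a fixed point, $\xi_j>0$ forces $w_j=1$, and $\xi_j<0$ forces $w_j=\frac12$. This is (3.4).

(ii) We have $v_n\in S_0$. Suppose that $v_j\in S_\varepsilon$. If $w_j=1$, then $v_{j-1}=v_j$. Otherwise (2.2), (3.4) and the convexity of $\psi$ give, for $r=(y,y^*)\in\operatorname{gra}M$,
$$\begin{aligned}q(v_{j-1}-r)&\ge(1-w_j)\psi(z_j^*)+w_j\psi(x_j^*)-\psi(y^*)-w_j(2-w_j)\varepsilon\\&\ge\psi(x_{j-1}^*)-\psi(y^*)-\varepsilon.\end{aligned}$$
Thus all $v_j$ lie in $S_\varepsilon$.

By (2.2) and (3.4) we also have
$$W_{i-1}\,q(v_{i-1}-r_0)\ge m_i\,q(p_i-r_0)+W_i\,q(v_i-r_0)-m_i\varepsilon.$$
Sum over $i\le j$, and use $p_i\in S_0$, $v_j\in S_\varepsilon$ and $\sum_{i\le j}m_i+W_j=1$. This gives
$$\sum_{i\le j}m_i\psi(z_i^*)+W_j\psi(x_j^*)\le q(v_0-r_0)+\psi(y_0^*)+\varepsilon.$$
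Since $v_0\in S_\varepsilon$, the right side is bounded for $\|x\|\le R$. This proves (3.6).

(iii) Put $q_j=q(v_j-p_j)$ and $q_j'=q(v_j'-p_j)$. Since
$$v_{j-1}-v_{j-1}'=w_j(v_j-p_j)-w_j'(v_j'-p_j),$$
identity (2.3) gives
$$q(v_{j-1}-v_{j-1}')=w_jw_j'\,q(v_j-v_j')+(w_j-w_j')(w_jq_j-w_j'q_j').$$
If $w_j>w_j'$, then $q_j\ge\varepsilon\ge q_j'$ by (3.4), and the last term is at least $\varepsilon(w_j-w_j')^2$. The same bound holds when $w_j\le w_j'$, by symmetry. Multiply by $W_{j-1}W_{j-1}'$ and sum over $j$. Since $T$ is monotone, $q(v_n-v_n')\ge0$, and (3.7) follows. □

We can now prove the main result.

**Theorem 3.4.** *Let $B$ be a separable Banach space, $M:B\to2^{B^*}$ a monotone operator, and $\lambda,\varepsilon>0$. Then $M$ has a $(\lambda,\varepsilon)$-Yosida approximation $Y$. More precisely, a subsequence of the mappings $T_n$ generated by Algorithm 3.1 converges in norm, at every point of $B$, to such a mapping $Y$.*

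**Proof.** A superscript $n$ will refer to the chosen $n$-chain. By (3.7), each $T_n$ is monotone. Since $W_{j-1}\ge2^{1-j}$, inequalities (3.6) and (3.7) give
$$\varepsilon\,4^{1-j}\big(w_j^n(x)-w_j^n(x')\big)^2\le2C_R\|x-x'\|,\qquad\|x\|,\|x'\|\le R,\quad n\ge j.$$
Thus, for each $j$, the functions $w_j^n$ are equicontinuous on bounded sets. By separability and a diagonal argument, we may pass to a subsequence along which $w_j^n(x)\to w_j(x)$ for every $j$ and every $x$. The functions $w_j$ are continuous, and so are the functions $W_j$ and $m_j$ formed from them.

The main point is that
$$\lim_{j\to\infty}W_j(x)=0,\qquad\forall x\in B.\tag{3.8}$$
Fix $x$ and $R>\|x\|$, and suppose that $W=\inf_jW_j(x)>0$. We omit the argument $x$. By (3.5), the points $x_j^n$ converge in norm to
$$x_j=\frac1{W_j}\Big(x-\sum_{i\le j}m_iz_i\Big).\tag{3.9}$$
Put $K_0=C_R\sqrt{2/W}$, and choose an integer $K\ge K_0+\sqrt{2\varepsilon/\lambda}$. For each $j$ and all large $n$, (3.6) gives $\|x_j^{*n}\|\le K_0$. By Lemmas 3.4(ii) and 3.3(ii), $x_j^n\in Z_K$. Hence every $x_j$ lies in the closure of $Z_K$.

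Let $\mu_k=\sum_{j\in I_k}m_j$, so that $\sum_k\mu_k\le1$. Let $h=h(k)$ be the last index before $I_k$. By (3.9) and dominated convergence,
$$\|x_h\|\le\frac1W\Big(\|x\|+\sum_{l<k}(l+2)\mu_l\Big)=o(k).$$
Since $z_i\in F_k$ for $i\le h$, we also have
$$\operatorname{dist}(x_h,F_k)\le\frac1W\operatorname{dist}(x,F_k)\to0.$$
Consequently there are $c_k\in N_k$ with $\|x_h-c_k\|\to0$, and then $\operatorname{dist}(c_k,Z_K)\to0$. By Step 1, for large $k$ there is $j=j(k)\in I_k$ such that
$$\|z_j^*\|\le K,\qquad\|x_h-z_j\|\to0.$$

We next estimate how far the chain moves before it reaches this index. By (3.9),
$$W_j(x_j-x_h)=\sum_{h<i\le j}m_i(x_h-z_i),$$
so $\|x_j-x_h\|\le(2k+2)\mu_k/W$ for large $k$. Since $\sum_k\mu_k<\infty$, we have $\liminf_kk\mu_k=0$. Therefore, for infinitely many $k$,
$$(K_0+K)\,\|x_j-z_j\|<\varepsilon.$$
For such $k$ and all large $n$, it follows that $q(v_j^n-p_j)<\varepsilon$, and (3.4) forces $w_j^n=\frac12$. Thus $w_j=\frac12$ and
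$$\mu_k\ge m_j=\tfrac12W_{j-1}\ge\tfrac12W$$
for infinitely many $k$. This contradicts $\sum_k\mu_k\le1$ and proves (3.8).

Define continuous mappings $P_jx=\sum_{i\le j}m_i(x)z_i^*$. By (3.5) and (3.6), for $\|x\|\le R$,
$$\limsup_n\|T_nx-P_jx\|\le C_R\sqrt{W_j(x)}.$$
By (3.8), the sequence $\{T_nx\}$ is Cauchy along the chosen subsequence. Its limit $Yx$ satisfies
$$\|Yx-P_jx\|\le C_R\sqrt{W_j(x)},\qquad\|x\|\le R.$$
Since $P_j$ and $W_j$ are continuous, for $\|x\|<R$ we obtain
$$\limsup_{x'\to x}\|Yx'-Yx\|\le2C_R\sqrt{W_j(x)}.$$
Letting $j\to\infty$ shows that $Y$ is continuous.

Finally, $Y$ is monotone because each $T_n$ is monotone. Its graph lies in $S_\varepsilon$ because $S_\varepsilon$ is closed and contains the graph of each $T_n$. Hence (3.1) holds. □

**Corollary 3.1.** *Let $B$ be separable, and let $M:B\to2^{B^*}$ be monotone with bounded range. For every $\delta>0$, the enlargement $M^\delta$ has a continuous monotone selection defined on all of $B$.*

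**Proof.** Let $L$ bound the norms of the values of $M$. Apply Theorem 3.4 with $\varepsilon+\lambda L^2/2\le\delta$. □

**Remark 3.3.** Separability is used in Step 1 of Algorithm 3.1 and in the diagonal argument. Theorem 3.1 removes it for subdifferentials. We do not know whether it can be removed for arbitrary monotone operators. Also, $T$ is obtained from Zorn's lemma, so Algorithm 3.1 is an existence construction and not a numerical method.
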